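\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathscr H}
\newcommand{\TT}{\mathcal T}
\newcommand{\cond}[1]{$(\mathrm C_{#1})$}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{Derivatives of variations of closed measures:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of R\'ios-Zertuche's paper on deformations of closed measures states that a distribution is the derivative of a variation of a closed measure $\mu$ exactly when it is nonnegative on all $\mu$-minimizable Lagrangians of class $C^\infty$. We show with an example on the real line that this condition is not sufficient, so the theorem cannot be proved as printed.

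We give a short, self-contained proof that the theorem holds in its full generality once ``$C^\infty$'' is replaced by ``$C^k$ for some finite $k$.'' The same proof shows that the printed condition characterizes the closure of the set of derivatives.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Consider a smooth manifold $M$ without boundary, the time interval $I=[0,1]$, and the phase space $P=TM\times I$. The action of a Lagrangian $\varphi\colon P\to\R$ along a piecewise $C^1$ curve $\gamma\colon I\to M$ is linear in $\varphi$, and defines a measure $\mu_\gamma$ on $P$:
\[
 \int\varphi\,d\mu_\gamma=\int_0^1\varphi(\gamma(t),\gamma'(t),t)\,dt.
\]
This measure annihilates the differential of every smooth function on $M\times I$ that vanishes at times $0$ and $1$. The compactly supported positive measures with this property form the convex cone $\HH$ of \emph{closed measures} (Definition \ref{def:closed}). To write first-order conditions for variational problems on $\HH$, one has to know in which directions a closed measure can move. These directions lie in the space $\mathscr E'$ of compactly supported distributions on $P$.

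\begin{defn}[\cite{deformations}]\label{def:variation}
 A family $(\mu_s)_{s\geq0}\subset\HH$ with $\mu_0=\mu$ is a \emph{variation of $\mu$ with derivative} $\eta\in\mathscr E'$ if
 \[
  \lim_{s\searrow0}\frac1s\langle\mu_s-\mu,\varphi\rangle=\langle\eta,\varphi\rangle\qquad\text{for all }\varphi\in C^\infty(P).
 \]
\end{defn}

The obstructions come from the \emph{$\mu$-minimizable} Lagrangians. These lie above the differential of a Lipschitz function that vanishes at times $0$ and $1$, and they touch it along $\supp\mu$ (Definition \ref{def:minimizable}). For $0\leq k\leq\infty$, consider the following condition.
\begin{itemize}
 \item[\cond k] The distribution $\eta$ has order at most $k$, and $\langle\eta,\varphi\rangle\geq0$ for every $\mu$-minimizable $\varphi\in C^k(P)$.
\end{itemize}
The condition weakens as $k$ grows.

The main result of R\'ios-Zertuche \cite[Theorem 2]{deformations} asserts that $\eta$ is the derivative of a variation of $\mu$ if and only if \cond\infty\ holds. \emph{The ``if'' part of this assertion is false.} In Example \ref{ex:counter} it fails with $M=\R$, with $\mu$ the measure of a single curve, and with $\eta$ supported at one point. We therefore cannot prove the printed statement. We prove the following one, in Section \ref{sec:variations}.

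\begin{thm}\label{thm:main}
 Let $\mu\in\HH$ and $\eta\in\mathscr E'$.
 \begin{enumerate}
  \item\label{it:exact} The distribution $\eta$ is the derivative of a variation of $\mu$ if and only if \cond k holds for some finite $k$.
  \item\label{it:closure} It belongs to the weak* closure of the set of derivatives of variations of $\mu$ if and only if \cond\infty\ holds.
 \end{enumerate}
\end{thm}

Item \ref{it:exact} describes all the derivatives, with no added hypothesis on $M$, $\mu$ or $\eta$, and it contains the ``only if'' part of the printed statement. Item \ref{it:closure} says exactly what the printed condition gives. Example \ref{ex:order} shows that $k$ cannot be bounded in terms of the order of $\eta$.

The only earlier argument we know is that of \cite{deformations}, which rests on two companion papers. The first one \cite{curves} identifies the derivatives of curves in a convex set with the sequential closure of its tangent cone, and describes the closure of that cone by the Hahn--Banach theorem. We keep this strategy. The error in \cite{deformations} is the identification of the two closures in $\mathscr E'$ (Remark \ref{rmk:gap}). We work in the dual of one Sobolev space, where they do agree, and take for $\mu_s$ a closed measure that is almost nearest to $\mu+s\eta$.

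The second companion paper \cite{minimizable} carries most of the weight, since it supplies the Lipschitz function and its differentiability on the projected support of $\mu$. It uses an approximation by exact forms, the regularity of the fiberwise convexification of the Lagrangian, a decomposition of $\mu$ into curves, and a first variation formula along those curves. Proposition \ref{prop:calibration} replaces all of this. The number $\langle\eta,\varphi\rangle$ depends on $\varphi$ only near a compact set, so we may restrict to curves of bounded speed and alter $\varphi$ far away. The Lipschitz function is then given by a formula,
\[
 f=(1-t)\,u_0-t\,u_1,
\]
where $u_0(x,t)$ is the least action needed to reach $(x,t)$ from time $0$, and $u_1(x,t)$ is the least action needed to go on to time $1$.

The tools are classical. Duality between measures and subsolutions of the Hamilton--Jacobi equation goes back at least to Vinter and Lewis \cite{vinterlewis}, and mollifying a subsolution is standard in weak \textsc{kam} theory \cite{fathi,fathisiconolfi}. Obtaining differentiability where a forward and a backward value function touch is the idea of Fathi's conjugate pairs \cite{fathi}, used on a finite time interval by Bernard and Buffoni \cite{bernardbuffoni}. For the semiconcavity of value functions see \cite{cannarsasinestrari}. The counterexample relies on Hilbert's regularity theorem for extremals. The two classical lemmas we need are proved in Appendix \ref{sec:previous}, and no result of \cite{deformations,curves,minimizable} is used.

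\begin{rmk}
 The interval $[0,t_0]$ of \cite{deformations} reduces to $[0,1]$ by the change of variables $(x,v,t)\mapsto(x,t_0v,t/t_0)$. We do not discuss the other topic of that paper, invariance under the Euler--Lagrange flow.
\end{rmk}

\section{Variations of closed measures}
\label{sec:variations}

\subsection{Setting}

Fix a Riemannian metric on $M$. Points of $P$ are written $(x,v,t)$, and $\pi(x,v,t)=(x,t)$. If $f\colon M\times I\to\R$ is differentiable at $(x,t)$, one-sidedly when $t\in\{0,1\}$, we put
\[
 df(x,v,t)=f_x(x,t)\cdot v+f_t(x,t).
\]
The space $C^k(P)$ carries the topology of locally uniform convergence of derivatives up to order $k$, and $\mathscr E'$ is the dual of $C^\infty(P)$. A distribution $\eta\in\mathscr E'$ has \emph{order at most $k$} if it extends continuously to $C^k(P)$. The extension is unique, because $C^\infty(P)$ is dense, and $\langle\eta,\varphi\rangle$ depends only on the values of $\varphi$ near $\supp\eta$.

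\begin{defn}[Closed measures]\label{def:closed}
 A compactly supported, positive Radon measure $\mu$ on $P$ is \emph{closed} if $\int df\,d\mu=0$ for every $f\in C^\infty(M\times I)$ that vanishes on $M\times\{0,1\}$. We write $\HH$ for the set of closed measures, and $\HH_K$ for those supported in $K\subset P$.
\end{defn}

Testing with $f=\int_0^th-t\int_0^1h$, for $h\in C^\infty(I)$, shows that the time marginal of a closed measure is a multiple of Lebesgue measure. In particular there is no mass at times $0$ and $1$. (The test functions in \cite[Definition 5]{deformations} are supported in $0<t<1$. Positivity and the absence of mass at the two ends are implicit there, in the description of $\HH$ by limits of curves. Given these, the cutoff in the proof of Lemma \ref{lem:integration} shows that the definitions agree.)

\begin{defn}[Minimizable Lagrangians]\label{def:minimizable}
 Let $\mu\in\HH$. A continuous function $\varphi\colon P\to\R$ is \emph{$\mu$-minimizable} if $\int\varphi\,d\mu=0$ and there is a Lipschitz function $f\colon M\times I\to\R$ such that
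 \begin{itemize}
  \item $f=0$ on $M\times\{0,1\}$,
  \item $df\leq\varphi$ wherever $df$ is defined,
  \item $f$ is differentiable at every point of $\pi(\supp\mu)$, and $df=\varphi$ on $\supp\mu$.
 \end{itemize}
\end{defn}

For $\varphi\in C^\infty(P)$ this is exactly the class in \cite[Theorem 2]{deformations}.

\subsection{Minimizable Lagrangians}

The first lemma, together with Rademacher's theorem, shows that a $\mu$-minimizable Lagrangian has nonnegative action on all of $\HH$.

\begin{lem}\label{lem:integration}
 Let $\nu\in\HH$ and $\psi\in C^0(P)$. Let $f\colon M\times I\to\R$ be locally Lipschitz, zero on $M\times\{0,1\}$, and differentiable on a set $D$ of full measure. If $df\leq\psi$ at all points of $\pi^{-1}(D)$ in a neighborhood of $\supp\nu$, then $\int\psi\,d\nu\geq0$.
\end{lem}

\begin{proof}
 Let $0\leq\theta\in C_c^\infty(0,1)$. Near $\pi(\supp\nu)$, write $\theta(t)$ as a finite sum of smooth functions $\rho\geq0$, each compactly supported in a product chart $U\times(0,1)$. Let $f_\varepsilon$ be the mollification of $f$ in such a chart. Then $df_\varepsilon(x,v,t)$ is an average of values $df(x',v,t')$ with $(x',t')\in D$ close to $(x,t)$. So $df_\varepsilon\leq\psi+o(1)$ uniformly on $\supp\nu\cap\pi^{-1}(\supp\rho)$, and
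 \[
  0=\int d(\rho f_\varepsilon)\,d\nu\leq\int(\rho\psi+f\,d\rho)\,d\nu+o(1).
 \]
 Letting $\varepsilon\to0$ and summing over $\rho$, we get
 \begin{equation}\label{eq:theta}
  \int(\theta\psi+\theta'f)\,d\nu\geq0.
 \end{equation}
 Take $\theta=\theta_j$ with $0\leq\theta_j\leq1$, $\theta_j=1$ on $[1/j,1-1/j]$, and $|\theta_j'|\leq2j$. On $\supp\nu$ we have $f=O(t(1-t))$, so $\theta_j'f$ is uniformly bounded and tends to $0$ pointwise. Since $\theta_j\to1$ $\nu$-almost everywhere, dominated convergence finishes the proof.
\end{proof}

Conversely, a Lagrangian minimized by $\mu$ becomes $\mu$-minimizable after a change far from the support.

\begin{prop}\label{prop:calibration}
 Let $\mu\in\HH$. Every compact set $S\subset P$ containing $\supp\mu$ has a compact neighborhood $K$ with the following property. If $\varphi\in C^k(P)$, $2\leq k\leq\infty$, satisfies
 \begin{equation}\label{eq:minimal}
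  \int\varphi\,d\nu\geq0=\int\varphi\,d\mu\qquad\text{for all }\nu\in\HH_K,
 \end{equation}
 then $\varphi$ agrees near $S$ with a $\mu$-minimizable Lagrangian of class $C^k$.
\end{prop}

\begin{proof}
 Choose compactly supported smooth vector fields $X^1,\dots,X^N$ on $M$ that span the tangent spaces over a neighborhood of the projection of $S$. Let $Q$ be the union of their supports, and let $X_a=\sum a_iX^i$ for $a\in\R^N$. If $B\subset\R^N$ is a large closed ball centered at $0$, then
 \[
  K=\{(x,X_a(x),t):x\in Q,\ a\in B,\ t\in I\}
 \]
 is a compact neighborhood of $S$. Call a curve \emph{admissible} if it is a finite concatenation of integral curves of fields $X_a$ with $a\in B$. An admissible curve $\gamma\colon I\to M$ that meets $Q$ stays in $Q$, so $\mu_\gamma\in\HH_K$.

 Let $u_0(x,t)$ and $u_1(x,t)$ be the infima of the action of $\varphi$ over admissible curves with $\gamma(t)=x$, defined on $[0,t]$ and on $[t,1]$ respectively. Put
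 \[
  f=(1-t)u_0-tu_1,\qquad b=u_0+u_1.
 \]
 Then $f=0$ at times $0$ and $1$. Concatenating curves and using \eqref{eq:minimal}, we see that $b\geq0$ on $Q\times I$.

 \medskip\noindent\emph{Step 1: regularity of $u_0$ and $u_1$.}
 For $e\in\{0,1\}$, parametrize the interval between $t$ and $e$ by $\sigma\in[0,1]$. This gives $u_e=|e-t|\,m_e$, where
 \[
  m_e(x,t)=\inf_{a(\cdot)}\int_0^1\varphi\bigl(y(\sigma),X_{a(\sigma)}(y(\sigma)),t+\sigma(e-t)\bigr)\,d\sigma.
 \]
 Here $a(\cdot)$ ranges over the step functions $[0,1]\to B$, and $y$ solves
 \[
  y'=(e-t)X_{a(\sigma)}(y),\qquad y(0)=x.
 \]
 The fields $X_a$, $a\in B$, are supported in $Q$ and bounded in $C^2$. By Gronwall's inequality for the variational equations, the first two derivatives of $y(\sigma)$ with respect to $(x,t)$ are locally bounded, uniformly in $\sigma$ and $a(\cdot)$. The factor $|e-t|$ is $t$ or $1-t$. Hence $m_e$ and $u_e$ are infima of families that are locally bounded in $C^2$, and Lemma \ref{lem:semiconcave} applies to them. In particular they are locally Lipschitz. Let $D\subset M\times(0,1)$ be the set of full measure on which $m_0$ and $m_1$ are differentiable.

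 \medskip\noindent\emph{Step 2: the inequality.}
 Every point of $K$ has the form $(\gamma(t),\gamma'(t),t)$ for an integral curve $\gamma\colon I\to Q$ of one field $X_a$. Extending competitors along $\gamma$ shows that the increments of $u_0(\gamma(t),t)$ and of $-u_1(\gamma(t),t)$ over any interval are at most the action of $\gamma$ on that interval. So, along $\gamma$ and for almost every $t$,
 \[
  \frac d{dt}f(\gamma(t),t)\leq(1-t)\varphi+t\varphi-u_0-u_1=\varphi-b.
 \]
 Since $f$ is locally Lipschitz and the right side is continuous, this holds at every $t$ at which the derivative exists. Therefore
 \begin{equation}\label{eq:strict}
  \varphi-df\geq b\geq0\qquad\text{on $K$, wherever $df$ is defined.}
 \end{equation}

 \medskip\noindent\emph{Step 3: equality on the support.}
 Let $p\in\supp\mu$ and $z=\pi(p)$. There are points $p_j\to p$ in $K\cap\pi^{-1}(D)$ with
 \[
  (\varphi-df)(p_j)\to0.
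 \]
 Otherwise, by \eqref{eq:strict}, we would have $df\leq\varphi-\beta$ on $K\cap\pi^{-1}(D)$ for some continuous $\beta\geq0$ with $\beta(p)>0$, and Lemma \ref{lem:integration} would give $0\leq\int(\varphi-\beta)\,d\mu<0$.

 We claim that $f$ is differentiable at $z$ and that $df(p_j)\to df(p)$, so that $df(p)=\varphi(p)$. Suppose first that $z\in M\times(0,1)$. Applying \eqref{eq:strict} at $p_j$ gives $b(z)=0$. Since $Q\times I$ is a neighborhood of $z$, this is a local minimum of $u_0+u_1$, and the claim follows from Lemma \ref{lem:semiconcave}. Suppose next that $z\in M\times\{0,1\}$. We have $f=hg$, where $h=t(1-t)$ vanishes at $z$ and $g=m_0-m_1$ is locally Lipschitz. So $f$ has differential $g\,dh$ at $z$, and this is the limit of the differentials $g\,dh+h\,dg$ at the points $\pi(p_j)$.

 \medskip\noindent\emph{Step 4: cutting off.}
 Take $\chi\in C_c^\infty(M)$ equal to $1$ near $Q$. Then $\chi f$ is Lipschitz, so for some constant $c$ we have $d(\chi f)\leq c(1+|v|^2)$ wherever the left side is defined. Take a smooth $\zeta\colon P\to[0,1]$ supported in $K$ and equal to $1$ near $S$. By \eqref{eq:strict} and Step 3, the Lagrangian
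 \[
  \zeta\varphi+(1-\zeta)\,c\,(1+|v|^2)
 \]
 and the function $\chi f$ satisfy Definition \ref{def:minimizable}.
\end{proof}

\subsection{Characterization}

\begin{proof}[Proof of Theorem \ref{thm:main}]
 \emph{Necessity.} Let $\eta$ be the derivative of a variation $(\mu_s)$, and put $\xi_j=j(\mu_{1/j}-\mu)$. By the Banach--Steinhaus theorem in the Fr\'echet space $C^\infty(P)$, there is a finite $k$ such that the $\xi_j$ are equicontinuous for the topology of $C^k(P)$. Hence $\eta$ has order at most $k$ and, by density, $\langle\xi_j,\varphi\rangle\to\langle\eta,\varphi\rangle$ for all $\varphi\in C^k(P)$. If $\varphi$ is $\mu$-minimizable, then
 \[
  \langle\xi_j,\varphi\rangle=j\int\varphi\,d\mu_{1/j}\geq0
 \]
 by Lemma \ref{lem:integration}. This proves \cond k. It implies \cond\infty, which is a weak* closed condition on $\eta$. So the conditions in both items are necessary.

 \medskip\noindent\emph{Sufficiency.} Let $K$ be given by Proposition \ref{prop:calibration} for $S=\supp\mu\cup\supp\eta$. The convex sets $\TT_s=(\HH_K-\mu)/s$ increase as $s\searrow0$. Their union $\TT$ is a convex cone that contains $\HH_K$ and $\pm\mu$, so a function that pairs nonnegatively with $\TT$ satisfies \eqref{eq:minimal}. Assume \cond k, where without loss of generality $2\leq k\leq\infty$. By the proposition,
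 \begin{equation}\label{eq:polar}
  \text{if $\varphi\in C^k(P)$ and $\langle\xi,\varphi\rangle\geq0$ for all $\xi\in\TT$, then }\langle\eta,\varphi\rangle\geq0.
 \end{equation}

 If $k=\infty$, then \eqref{eq:polar} and the Hahn--Banach theorem put $\eta$ in the weak* closure of $\TT$. Each $\xi\in\TT$ is the derivative of a variation, because $\mu+s\xi\in\HH$ for small $s$. This proves item \ref{it:closure}.

 If $k<\infty$, embed $TM\times\R$ as a closed submanifold of some $\R^d$, and let $E$ be the Sobolev space $H^r(\R^d)$ with $r>k+d/2$. Restriction maps $E$ continuously to $C^k(P)$, so $\eta$ and the elements of $\TT$ define elements of $E^*$. Since $E$ is reflexive, \eqref{eq:polar} and the Hahn--Banach theorem put $\eta$ in the norm closure of $\TT$ in $E^*$. Thus $\dist(\eta,\TT_s)\to0$ as $s\searrow0$. For each $s>0$ choose $\mu_s\in\HH_K$ with
 \[
  \Bigl\|\frac{\mu_s-\mu}s-\eta\Bigr\|_{E^*}\leq\dist(\eta,\TT_s)+s.
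 \]
 Every smooth function on $P$ agrees near $K$ with the restriction of an element of $E$. So $(\mu_s)$ is a variation of $\mu$ with derivative $\eta$, which proves item \ref{it:exact}.
\end{proof}

\begin{rmk}
 If $\mu$ is a probability measure and $\langle\eta,1\rangle=0$, then $\mu_s(P)=1+o(s)$. Dividing by this mass for small $s$ gives a variation by probability measures with the same derivative.
\end{rmk}

\subsection{Examples}

In both examples $M=\R$, $\mu=\mu_\gamma$ for a $C^1$ curve $\gamma$, and
\[
 \langle\eta,\varphi\rangle=-\varphi_{vv}(p),\qquad p=\bigl(\gamma(\tfrac12),\gamma'(\tfrac12),\tfrac12\bigr).
\]
Distributions of this form appear in \cite[Example 17]{deformations}.

\begin{example}[Condition \cond\infty\ is not sufficient]\label{ex:counter}
 Let $\tau_j=\frac12+\frac1{2j}$, write $t_+=\max(t,0)$, and put
 \[
  \gamma(t)=\sum_{j\geq2}\frac{(t-\tau_j)_+^j}{j!}.
 \]
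 For each $k\geq1$ the terms with $j>k$ form a convergent series in $C^k(I)$. In particular $\gamma\in C^1(I)$. For $k\geq2$, the remaining terms vanish on $[0,\tau_k)$, and the $k$-th derivative of their sum jumps at $\tau_k$. Thus $\gamma$ is $C^k$ on $[0,\tau_k)$ for every $k\geq 2$, but it is $C^\infty$ on no neighborhood of $\frac12$.

 Let $\varphi\in C^\infty(P)$ be $\mu$-minimizable. By Lemma \ref{lem:integration}, $\gamma$ minimizes the action of $\varphi$ among $C^1$ curves. If $\varphi_{vv}(p)\neq0$, Lemma \ref{lem:hilbert} would make $\gamma$ of class $C^\infty$ near $\frac12$. So $\langle\eta,\varphi\rangle=0$, and \emph{condition \cond\infty\ holds}.

 Now let $2\leq k<\infty$, and take $0\leq\theta\in C_c^\infty(0,\tau_{k+1})$ with $\theta(\frac12)=1$. The function
 \[
  \varphi_k(x,v,t)=\theta(t)\,\bigl(v-\gamma'(t)\bigr)^2
 \]
 is of class $C^k$, nonnegative, and zero on $\supp\mu$, so it is $\mu$-minimizable with $f=0$. But $\langle\eta,\varphi_k\rangle=-2$. Hence \cond k fails for every finite $k$, and by the necessity part of Theorem \ref{thm:main}, \emph{no variation of $\mu$ has derivative $\eta$}.
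\end{example}

\begin{rmk}
 The example does not depend on conventions about the mass or the boundary of closed measures. Since $\varphi_k\geq0$, the Banach--Steinhaus argument excludes every family of compactly supported positive measures, closed or not.

 It also refutes the local version \cite[Theorem 9]{deformations}, in which $f$ need not vanish at times $0$ and $1$. Indeed, \eqref{eq:theta} does not use the boundary values of $f$. Taking $\theta=\theta_j$ and $\nu=\mu_\alpha$ there, for a $C^1$ curve $\alpha$, gives in the limit
 \[
  \int\varphi\,d\mu_\alpha\geq f(\alpha(1),1)-f(\alpha(0),0).
 \]
 Equality holds for $\alpha=\gamma$, because $df=\varphi$ on $\supp\mu$. So $\gamma$ still minimizes among curves with the same endpoints, which is all that Lemma \ref{lem:hilbert} requires.
\end{rmk}

\begin{rmk}\label{rmk:gap}
 To pass from the closure of the tangent cone to its sequential closure, \cite{deformations} uses the claim that the norm dual to $C^m$ induces the weak* topology on its balls \cite[Lemma 39]{deformations}. This is where the argument breaks down. On the line, the sequence $\partial^m\delta_{1/j}$ is bounded in that norm and converges weak* to $\partial^m\delta_0$, but it does not converge in norm.
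\end{rmk}

\begin{example}[The order of $\eta$ does not bound $k$]\label{ex:order}
 Let $\gamma(t)=(t-\frac12)_+^j$ with $j\geq4$. This curve is not $C^j$ near $\frac12$, so Lemmas \ref{lem:integration} and \ref{lem:hilbert} give \cond j as before. By Theorem \ref{thm:main}, the distribution $\eta$, of order $2$, is the derivative of a variation of $\mu$. Yet \cond{j-2} fails, as the Lagrangian $(v-\gamma'(t))^2$ shows.
\end{example}

\appendix

\section{Previous results}
\label{sec:previous}

\subsection{Semiconcave functions}

A finite concave function on an open convex subset of $\R^n$ has a supergradient at every point. It is differentiable where the supergradient is unique, and its differential is continuous on the set where it exists \cite[Theorems 23.4, 25.1 and 25.5]{rockafellar}. The following consequence is well known \cite{cannarsasinestrari,fathi}.

\begin{lem}\label{lem:semiconcave}
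 Let each of $u_0,u_1\colon M\times I\to\R$ be the infimum of a family of functions that is locally bounded in $C^2$. Then $u_0$ and $u_1$ are locally Lipschitz. If $u_0+u_1$ has a local minimum at $z\in M\times(0,1)$, then each $u_e$ is differentiable at $z$, and its differential, on the set where it exists, is continuous at $z$.
\end{lem}

\begin{proof}
 On a small convex set in a chart, the members of the families have a common Lipschitz constant, and they become concave when a common function $c\,|\cdot-z|^2$ is subtracted. Both properties pass to the infimum. Let $\lambda_e$ be any supergradient of $u_e-c\,|\cdot-z|^2$ at the minimum point $z$. Then $0\leq(\lambda_0+\lambda_1)\cdot w+2c|w|^2$ for all small $w$, so $\lambda_0=-\lambda_1$. As $\lambda_0$ and $\lambda_1$ were chosen independently, each is unique.
\end{proof}

\subsection{Regularity of extremals}

\begin{lem}[Hilbert]\label{lem:hilbert}
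 Let $M=\R$ and $\varphi\in C^k(P)$, $2\leq k\leq\infty$. Suppose that $\gamma\in C^1(I)$ minimizes the action of $\varphi$ among $C^1$ curves with the same endpoints, and that $\varphi_{vv}(\gamma(\tau),\gamma'(\tau),\tau)\neq0$ for some $\tau\in(0,1)$. Then $\gamma$ is $C^k$ on a neighborhood of $\tau$.
\end{lem}

\begin{proof}
 The first variation vanishes, so the continuous function $q(t)=\varphi_v(\gamma(t),\gamma'(t),t)$ has distributional derivative $\varphi_x(\gamma(t),\gamma'(t),t)$, and is therefore $C^1$. By the implicit function theorem and the continuity of $\gamma'$, there is a $C^{k-1}$ function $V$ such that, on an interval around $\tau$,
 \[
  \gamma'=V(\gamma,q,t),\qquad q'=\varphi_x\bigl(\gamma,V(\gamma,q,t),t\bigr).
 \]
 The right side of this system is $C^{k-1}$, so its solution $(\gamma,q)$ is $C^k$ on that interval.
\end{proof}

\end{document}
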